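# Asymptotically Optimal Buy-and-Hold Strategies for Trendless Markets with Bounded Daily Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kao, Lyuu, and Wong found the optimal static algorithm for buy-and-hold trading over $n$ days when each exchange rate is between $1/\beta$ and $\alpha$ times the previous one. Its competitive ratio is linear in $n$. They asked what happens when the returns have a known distribution, and whether worst-case and average-case analysis can be combined. We answer both questions to leading order, for fixed $\alpha,\beta$ and $n\to\infty$, measuring an algorithm by the expectation of its realized competitive ratio.

If an adversary may choose any market in which the log price is a submartingale, no static algorithm improves the leading term of their ratio. The optimal dynamic ratio, however, is $(2.233\ldots+o(1))\sqrt{n\ln\alpha\ln\beta}$. If the log returns are i.i.d. with mean zero and positive variance, the best static ratio is asymptotically $0.913\ldots$ times that of their algorithm, whatever the distribution. For each such distribution we also determine the optimal dynamic ratio, which is again an explicit constant times $\sqrt n$.

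## 1. Introduction

In the *buy-and-hold trading problem* [2], an investor converts one dollar into a security over $n$ days and may never convert back. On day $i$ she sees the *exchange rate* $e_i$, the reciprocal of the share price, and spends $c_i\ge0$ dollars, where $\sum_i c_i=1$. A rate sequence is *admissible* if $e_i/\beta\le e_{i+1}\le\alpha e_i$ for all $i$. The numbers $n$ and $\alpha,\beta>1$ are known. An algorithm is *static* if the amounts $c_i$ are fixed in advance. A *dynamic* algorithm may let $c_i$ depend on $e_1,\dots,e_i$. The *realized competitive ratio* is
$$R=\frac{\max_i e_i}{\sum_i c_ie_i}.$$

Chen, Kao, Lyuu, and Wong [2] proved that the smallest worst-case value of $R$ for a static algorithm is
$$1+(n-1)\kappa,\qquad \kappa=\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1}.\tag{1}$$
It is attained by their *balanced strategy* BAL. This strategy spends $\kappa/(1+(n-1)\kappa)$ on each day except the first and last, when it spends more. Their lower bound uses *downturns*, which rise at full speed and then fall at full speed. They proposed studying returns with a known distribution, and also models that mix the worst case with the average case. We determine how far (1) can be improved in these two directions.

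A *market* is a probability distribution on admissible sequences. It is *non-declining* if
$$\mathbb E[\ln(e_{i+1}/e_i)\mid e_1,\dots,e_i]\le0\quad\text{for all } i,$$
and *trendless* if equality always holds. In a non-declining market the log price is never expected to fall, which is a modest belief for a long-term investor. Volatility and dependence are otherwise arbitrary. We measure an algorithm by $\mathbb E R$ in two settings.

- In the *unknown market* setting, an adversary examines the algorithm and picks any non-declining market.
- In the *known distribution* setting, the variables $\ln(e_{i+1}/e_i)$ are i.i.d. with a fixed law of mean zero and variance $\sigma^2>0$. Every other fixed law admits a bounded ratio (§4.2).

Figure 1 gives the results. The positive constants $\gamma$ and $\omega$ depend on the distribution and are defined in §4.2 and §2.1. We prove corresponding results for every positive moment of $R$.

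| | Unknown non-declining market | Known i.i.d. law of mean zero |
|---|---|---|
| BAL | $\kappa n$ | $\gamma n$ |
| Best static algorithm | $\kappa n$ | $\frac{B(3/4,\,3/4)^2}{\pi}\,\gamma n\approx0.914\,\gamma n$ |
| Best dynamic algorithm | $\frac{\sqrt{\pi/2}}{\max_{0\le\phi\le\pi/2}\phi\cos\phi}\sqrt{n\ln\alpha\ln\beta}$ | $\frac{16}{\pi^2}\sqrt{\pi/2}\;\omega\sigma\sqrt n$ |

*Figure 1. The value of $\mathbb ER$ up to a factor $1+o(1)$. Here $B$ is the beta function.*

Thus the leading term of (1) survives for static algorithms even when all trends are removed and the ratio is averaged. Each lower bound in the first column holds on a single trendless market, which depends on $n$ and may be disclosed to the investor. The dynamic algorithms are simple. Whenever the price sets a new low, the investor buys until a prescribed fraction of her wealth is in shares. This fraction is essentially a constant divided by the square root of the number of days left.

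Later work on bounded daily returns, such as [11, 13], has studied the worst case. Trading only at record rates is an idea of El-Yaniv, Fiat, Karp, and Turpin [5], and Dawid *et al.* [3] characterize the guarantees obtainable as a function of the record. Since the log rate ranges over about $\sqrt n$ units, those results already suggest the order of our dynamic upper bounds. They do not give the constants or the lower bounds. Fujiwara, Iwama, and Sekiguchi [7] optimize $\mathbb ER$ in the model of [5] when the law of the maximum rate is known. An adversary who picks a distribution from a class appears in Koutsoupias and Papadimitriou [8], with a ratio of expectations as the measure.

For geometric Brownian motion, the best *single* trade is known for the objective $\mathbb E[1/R]$ [4, 9, 12] and for $\mathbb ER$ [4]. The first objective is linear in the amounts $c_i$, so dividing the capital does not help. The second is convex, and how to divide the capital is the question studied here.

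Section 2 develops general tools, including the main lower bound. Section 3 treats dynamic algorithms, and Section 4 treats static ones. Section 5 lists open problems.

## 2. General analysis of random markets

### 2.1. Notations

Fix $p>0$ and write $\|R\|_p=(\mathbb ER^p)^{1/p}$. Since $z^{-p}$ is convex, a randomized algorithm is no better than the deterministic one that spends its expected amounts. We therefore consider deterministic algorithms. Asymptotic notation may depend on $\alpha,\beta,p$ and other fixed parameters, but never on the algorithm.

Let $a=\ln\alpha$, $b=\ln\beta$, $S_i=\ln(e_i/e_1)$, and $\bar S_i=\max_{j\le i}S_j$. The *drawdown* is $x_i=\bar S_i-S_i$. Put $y_1=0$ and $y_i=\bar S_i-\bar S_{i-1}$. Day $i$ is a *record* if $i=1$ or $y_i>0$, and $L$ is the last record. The investor's *coverage* is the number of shares she holds divided by the highest rate so far. Her final coverage is $1/R$.

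A *step* is a random variable $\xi\in[-b,a]$ with mean $0$ and variance $\sigma^2>0$. Its random walk is $Z_0=0,Z_1,\dots$, with running maximum $\bar Z_k$. Let
$$\tau=\min\{k:Z_k>0\},\qquad H=Z_\tau,\qquad \omega(\xi)=\frac{\mathbb E[1-\exp(-H)]}{\mathbb EH}\in(0,1).$$
The *extreme step* $\xi^*$ equals $a$ with probability $b/(a+b)$ and $-b$ otherwise. Its variance is $ab$.

For $q>0$ and $0<\phi\le\pi/2$, define
$$I_q(\phi)=\int_0^\phi\cos^{q-1}\psi\,d\psi,\qquad G_q(\phi)=qI_q(\phi)+\frac{\cos^q\phi}{\sin\phi},$$
$$\Gamma(\phi)=\frac{G_p(\phi)\sin\phi}{p+1},\qquad C(\phi)=\Gamma(\phi)^{-1-1/p}\sin\phi.$$
The derivative of $I_p(\phi)\cos\phi$ is $\cos^p\phi-I_p(\phi)\sin\phi$, which decreases strictly from $1$ to a negative number. Hence $I_p(\phi)\cos\phi$ increases up to a unique maximizer $\phi^*<\pi/2$. At that point $\Gamma(\phi^*)=\cos^p\phi^*$, and so
$$C(\phi^*)=\frac1{I_p(\phi^*)\cos\phi^*}.\tag{2}$$
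For $p=1$ we have $I_1(\phi)=\phi$ and $C(\pi/2)=16/\pi^2$.

### 2.2. Random walks

We use the following classical estimates.

**Fact 2.1.** *Fix a step $\xi$.*

1. (Nagaev [10]) *If $\mathcal N$ is standard normal, then*
$$\sup_{x\ge0}\big|\Pr(\bar Z_k\le x)-\Pr(\sigma\sqrt k\,|\mathcal N|\le x)\big|=O(k^{-1/2}).$$
2. (See [6, §§XII.7, XII.8, XVIII.5]) *We have $\Pr(\tau>k)\sim\mathbb EH\sqrt{2/(\pi\sigma^2k)}$. Moreover, let $u_k=\Pr(Z_k>Z_j\text{ for all }j<k)$ and $u'_k=\Pr(Z_k\le Z_j\text{ for all }j<k)$. Then $\sqrt k\,u_k$ and $\sqrt k\,u_k'$ have positive limits whose product is $1/\pi$.*

Doob's inequality gives $\mathbb E\bar Z_k^2\le4\sigma^2k$, so Statement 1 also yields $\mathbb E\bar Z_k\sim\sigma\sqrt{2k/\pi}$.

The next lemma is the source of the trigonometric constants.

**Lemma 2.2.** *Consider a sequence of triples $(T,\ell,\delta)$, where $T$ is a positive random variable, $\ell,\delta>0$, and $\delta\to0$. Assume that $\sqrt s\Pr(T>s\ell)/\delta$ is uniformly bounded for $s\in(0,1]$ and tends to $1$ for each such $s$. Then, for fixed $q$ and $\phi$,*
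$$\mathbb E\big[(1-T/\ell)^{q/2};\ T\le\ell\sin^2\phi\big]=1-(G_q(\phi)+o(1))\,\delta.$$

*Proof.* One minus the left side equals
$$\int_0^{\sin^2\phi}\tfrac q2(1-s)^{q/2-1}\Pr(T>s\ell)\,ds+\cos^q\phi\,\Pr(T>\ell\sin^2\phi).$$
Divide by $\delta$, apply dominated convergence, and substitute $s=\sin^2\psi$. ∎

### 2.3. Rebalancing strategies

Let $0<\lambda_1\le\dots\le\lambda_n\le1$. The investor's *wealth* $V_i$ is her cash plus the dollar value of her shares on day $i$. On each record day $i$, the *rebalancing strategy* buys until her shares are worth $\lambda_iV_i$. Its only other action is to spend all remaining cash on day $n$.

**Lemma 2.3.**

1. *If $i<j$ are consecutive records, then $V_j=V_i\big(1-\lambda_i(1-\exp(-y_j))\big)$, and no sale is needed on day $j$.*
2. *$R\le1/(\lambda_LV_L)\le\lambda_L^{-1}\exp\big(\sum_i\lambda_iy_i\big)$.*

*Proof.* Statement 1. Between the two records, the value of the shares is multiplied by $\exp(-y_j)<1$. Their fraction of the wealth is therefore at most $\lambda_i\le\lambda_j$ before trading on day $j$.

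Statement 2. The coverage after day $L$ is at least $\lambda_LV_L$ and cannot fall afterwards. By convexity, $1-\lambda_i+\lambda_i\exp(-y_j)\ge\exp(-\lambda_iy_j)\ge\exp(-\lambda_jy_j)$. ∎

### 2.4. A lower bound for dynamic algorithms

A general algorithm may also buy between records. The next lemma bounds what such purchases can achieve. It is a random-walk analogue of an Azéma–Yor martingale [1].

**Lemma 2.4.** *For every step $\xi$ there is a function $\Lambda$ on $[0,\infty)$ with the following properties.*

1. *$\Lambda(0)=1$ and $0\le\Lambda(x)-\omega(\xi)x\le a+1$.*
2. *For any algorithm, as long as $S$ moves by independent copies of $\xi$, the following is a supermartingale:*
$$\Lambda(x_i)\cdot(\text{coverage after day }i)-(c_1+\dots+c_i).$$

*Proof.* Write $\omega=\omega(\xi)$. For real $x$, let $O_x$ be the value of $Z_k-x$ at the first $k\ge0$ with $Z_k>x$. Define
$$\Lambda(x)=\omega\,(x+\mathbb EO_x)+\mathbb E\exp(-O_x).$$
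Statement 1 holds because $O_0=H$ and $0<O_x\le a$ for $x\ge0$.

Statement 2. For $x<0$ we have $\Lambda(x)=\exp(x)$. For $x\ge0$, conditioning on the first step gives $\mathbb E\Lambda(x-\xi)=\Lambda(x)$. A move $\xi$ from drawdown $x$ leads to drawdown $x'=(x-\xi)^+$ and multiplies the coverage by $\exp(-y)$, where $y=(\xi-x)^+$. Since $\Lambda(x')\exp(-y)=\Lambda(x-\xi)$, the move preserves the displayed quantity in expectation.

Spending $c$ at drawdown $x$ adds $c\exp(-x)$ to the coverage. It remains to show that $\Lambda(x)\le\exp(x)$ for $x\ge0$. Let $0=H_0<H_1<\cdots$ be the successive record values of $Z$, and let $N$ be the first index with $H_N>x$. The differences $H_{j+1}-H_j$ are independent copies of $H$. By telescoping and Wald's identity,
$$\exp(x)-\mathbb E\exp(-O_x)=\omega\,\mathbb EH\cdot\mathbb E\sum_{j<N}\exp(x-H_j)\ \ge\ \omega\,\mathbb EH\,\mathbb EN=\omega\,(x+\mathbb EO_x).\qquad∎$$

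We now construct the hard markets. Fix a step $\xi$ of variance $\sigma^2$ and an angle $\phi\in(0,\pi/2]$. Let $n$ be large and $d=\ln n$. Let $\xi'$ be either $\xi$ or the symmetric step $\pm1/d$.

Define an infinite process $S$ in rounds $j=1,2,\dots$. Each round has two stages, and each stage draws from its own independent sequence of steps.

- The *shallow stage* moves by copies of $\xi'$ until the drawdown is at least $2d$. Let $t_j$ be the day on which it ends.
- The *deep stage* moves by copies of $\xi$ until $S$ exceeds $S_{t_j}+d$. Let $T_j$ be its number of steps.

The $T_j$ are i.i.d. Define a clock by $\ell_1=n$ and $\ell_{j+1}=\ell_j-T_j$. Round $j$ is *long* if $T_j>\ell_j\sin^2\phi$.

The market $\mathcal M(\xi,\xi',\phi)$ consists of the first $n$ days of this process, with one change. In the first long round $j$, the rate is frozen for good after $\lfloor\ell_j\sin^2\phi\rfloor$ steps of the deep stage. Freezing occurs at a stopping time, so the market is trendless.

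**Theorem 2.5.** *On $\mathcal M(\xi,\xi',\phi)$, every dynamic algorithm has*
$$\|R\|_p\ge(1-o(1))\,\omega(\xi')\,C(\phi)\sqrt{\pi\sigma^2n/2}.$$

*Proof.* Write $\omega=\omega(\xi')$, which is bounded away from zero. Run the algorithm on the unfrozen process, with no purchases after day $n$. Let $\rho_j$ be its coverage after day $t_j$, and put $\hat\rho_j=\rho_j+1/n$.

Call round $j$ *live* if $j\le\sqrt n$, $\ell_j\ge n^{3/4}$, and no earlier round is long. Let $\nu$ be the first round that is not live. Call round $j$ *timely* if $t_j\le n$, and let $\sum'$ denote summation over the rounds that are live and timely. Let $h_j$ be the conditional probability that round $j$ is long, given the history through day $t_j$. It depends only on $\ell_j$.

If round $j$ is live, timely, and long, then the drawdown in the market is at least $d$ from day $t_j$ on. Later purchases add at most $\exp(-d)=1/n$ to the coverage. At most one round has all three properties, so
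$$\mathbb ER^p\ge\mathbb E\sum\nolimits' h_j\hat\rho_j^{\,-p}.\tag{3}$$
We bound the right side by weighting the rounds and applying Hölder's inequality.

*Step 1: the weights.* Let $\delta(\ell)=d\sqrt{2/(\pi\sigma^2\ell)}$. Since $\Pr(T_j>k)=\Pr(\bar Z_k\le d)$, Fact 2.1(1) gives the hypothesis of Lemma 2.2 along any sequence with $n^{3/4}\le\ell\le n$.

For a live round $j$, put $D_j=0$ if it is long and $D_j=(1-T_j/\ell_j)^{p/2}$ otherwise. Let $\mu_j=\mathbb E[D_j\mid\ell_j]$. Uniformly over live rounds,
$$h_j=(1+o(1))\frac{\delta(\ell_j)}{\sin\phi},\qquad \mu_j=1-(G_p(\phi)+o(1))\,\delta(\ell_j).\tag{4}$$
Set $W_1=U_1=1$, and for $j<\nu$ set
$$W_{j+1}=W_jD_j/\mu_j,\qquad U_{j+1}=U_jD_j/\mu_j^{p/(p+1)}.$$
Up to index $\nu$, the sequence $W_j$ is a martingale for the histories through the days $t_j$. Also $U_j^{p+1}=W_j^pD_1\cdots D_{j-1}$. For live $j$, the last product is $(\ell_j/n)^{p/2}$, so (4) gives
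$$h_jU_j^{(p+1)/p}=(1+o(1))\,W_j\,\delta(n)/\sin\phi.\tag{5}$$

*Step 2: the budget.* Let $s_j$ be the amount spent in the $j$-th shallow stage, with $c_1$ included in $s_1$. By the martingale property,
$$\mathbb E\sum_{j<\nu}W_js_j=\mathbb E\Big[W_\nu\sum_{j<\nu}s_j\Big]\le1.$$

A deep stage keeps the drawdown at least $d-a$ and ends with drawdown at most $d+b$. For $j\ge2$, the $j$-th shallow stage therefore starts with coverage at most $\rho_{j-1}+\alpha/n$. It ends with drawdown at least $2d$. The supermartingale of Lemma 2.4 for $\xi'$ is bounded during the stage. Optional stopping gives a constant $K$ such that
$$\mathbb E_j s_j\ge(2\omega d-K)\,\mathbb E_j\rho_j-(\omega d+K)(\rho_{j-1}+\alpha/n),$$
where $\mathbb E_j$ conditions on the history before the stage. For $j=1$ the last term is absent.

Multiply by $W_j\mathbf 1_{j<\nu}$, which is known before the stage, and sum over $j$. The martingale property gives
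$$\mathbb E\sum_{2\le j<\nu}W_j\rho_{j-1}\le\mathbb E\sum_{j<\nu}W_j\rho_j,\qquad \mathbb E\sum_{j<\nu}W_j\le\sqrt n.$$
Thus $1\ge(\omega d-2K)\,\mathbb E\sum_{j<\nu}W_j\rho_j-O(d/\sqrt n)$, and
$$\mathbb E\sum_{j<\nu}W_j\hat\rho_j\le\frac{1+o(1)}{\omega d}.\tag{6}$$

*Step 3: the total weight.* By (4), for live $j$ the conditional expectation of $U_j-U_{j+1}$ is
$$U_j\big(1-\mu_j^{1/(p+1)}\big)=(1+o(1))\,\Gamma(\phi)\,h_jU_j.$$

We claim that $\mathbb EU_\nu=o(1)$. By Hölder's inequality and $\mathbb EW_\nu=1$, it suffices to show that $\mathbb E[D_1\cdots D_{\nu-1}]=o(1)$. This product lies in $[0,1]$ and vanishes if a live round is long. Otherwise, if $\ell_\nu<n^{3/4}$, it is at most $n^{-p/8}$. In the remaining case there are $\lfloor\sqrt n\rfloor$ live rounds and none is long. That event has probability $\exp(-\Omega(d))$, since $h_j=\Omega(d/\sqrt n)$. The claim follows, and telescoping gives
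$$\mathbb E\sum_{j<\nu}h_jU_j=\frac{1+o(1)}{\Gamma(\phi)}.$$

Next we discard the rounds that are not timely. Condition on the steps of all deep stages, which determine $\nu$, $h_j$, and $U_j$. Within $\lceil d^2/\operatorname{Var}\xi'\rceil$ shallow steps, $S$ falls by $2d$ with probability bounded away from zero. Each shallow stage thus has expected length $O(d^4)$. By Markov's inequality, with conditional probability $1-o(1)$, the first $\lfloor\sqrt n\rfloor$ shallow stages take at most $n^{3/4}-1$ steps in total. Every live round is then timely. Hence
$$\mathbb E\sum\nolimits'h_jU_j=\frac{1+o(1)}{\Gamma(\phi)}.\tag{7}$$

*Step 4: conclusion.* By Hölder's inequality,
$$\Big(\mathbb E\sum\nolimits'h_jU_j\Big)^{p+1}\le\Big(\mathbb E\sum\nolimits'h_j\hat\rho_j^{\,-p}\Big)\Big(\mathbb E\sum\nolimits'h_jU_j^{(p+1)/p}\hat\rho_j\Big)^p.$$
Substituting (3), (5), (6), and (7) yields
$$\Gamma(\phi)^{-p-1}\le(1+o(1))\,\mathbb ER^p\cdot\Big(\frac{\delta(n)}{\omega d\sin\phi}\Big)^p.$$
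The theorem follows because $d/\delta(n)=\sqrt{\pi\sigma^2n/2}$. ∎

## 3. Asymptotically optimal dynamic algorithms

This section shows that rebalancing matches Theorem 2.5 in both settings.

### 3.1. Unknown markets

We use a potential function built from the walk $Z$ of the extreme step $\xi^*$. For $x\ge0$ and integer $t$, let $v(t,x)=\mathbb E(\bar Z_t-x)^+$ if $t\ge0$, and $v(t,x)=0$ otherwise. Let $w_0=\cos^2\phi^*$. Put $F(w)=0$ for $w\le w_0$, and
$$F(w)=\frac p\pi\int_{w_0}^w\frac{z^{p/2-1}}{\sqrt{w-z}}\,dz\qquad(w_0\le w\le1).$$
Integrals with respect to $F$ are over $[w_0,1]$.

**Lemma 3.1.**

1. *If $X\in[-b,a]$, $\mathbb EX\le0$, and $x\ge0$, then*
$$\mathbb E\big[v(t-1,(x-X)^+)+(X-x)^+\mathbf 1_{t\ge1}\big]\le v(t,x).$$
2. *$F$ is continuous and nondecreasing, and $F(1)=2pI_p(\phi^*)/\pi$.*
3. *For $0\le s\le1$, we have $\int\sqrt{(s-w)^+}\,dF(w)=(s^{p/2}-w_0^{p/2})^+$.*

*Proof.* Statement 1. Both sides vanish for $t\le0$. For $t\ge1$, the bracket is $f(X)$, where $f(z)=\mathbb E(\bar Z_{t-1}+z-x)^+$ is convex and nondecreasing. The standard bound of $f$ by its chord over $[-b,a]$ gives $\mathbb Ef(X)\le\mathbb Ef(\xi^*)=v(t,x)$.

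Statement 2. Define $\psi\in[0,\phi^*]$ by $\cos^2\psi=w_0/w$. The substitution $z=w\cos^2\chi$ gives
$$F(w)=\frac{2p}{\pi\sqrt{w_0}}\;w^{p/2}\,I_p(\psi)\cos\psi.$$
Here $\psi$ increases with $w$, and $I_p(\psi)\cos\psi$ increases on $[0,\phi^*]$.

Statement 3. For $s>w_0$, integration by parts turns the left side into $\frac12\int_{w_0}^sF(w)(s-w)^{-1/2}dw$. Exchange the order of integration and use $\int_z^s((w-z)(s-w))^{-1/2}dw=\pi$. ∎

Fix $\varepsilon\in(0,1)$. Let $k_i=n-i+\lceil\varepsilon n\rceil$ and $m(k)=\sqrt{2abk/\pi}$. For large $n$, let $\mathrm{REB}_\varepsilon$ be the rebalancing strategy with
$$\lambda_i=(1-\varepsilon)\,I_p(\phi^*)\sqrt{\frac2{\pi ab\,k_i}}=\frac{(1-\varepsilon)F(1)}{p\,m(k_i)}.$$

**Theorem 3.2.**

1. *Uniformly over all non-declining markets, $\mathrm{REB}_\varepsilon$ has*
$$\|R\|_p\le\Big(\frac{\sqrt{1+\varepsilon}}{1-\varepsilon}+o(1)\Big)\,C(\phi^*)\sqrt{\pi abn/2}.$$
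2. *For each large $n$, there is a trendless market on which every dynamic algorithm has $\|R\|_p\ge(1-o(1))\,C(\phi^*)\sqrt{\pi abn/2}$.*

*Consequently, the minimax value of $\|R\|_p$ over non-declining markets, and also over trendless markets, is asymptotic to $C(\phi^*)\sqrt{\pi abn/2}$.*

*Proof.* Statement 1. For $\varepsilon n\le k\le\ell\le k_1$ and $x\ge0$, define
$$P(\ell,k,x)=\ell^{p/2}\Big[w_0^{p/2}+\frac1{m(\ell)}\int v(\lfloor k-w\ell\rfloor,x)\,dF(w)\Big].$$
We have $v(t,0)=m(t)+o(\sqrt n)$ uniformly for $0\le t\le k_1$. By Lemma 3.1(3), uniformly in $k$ and $\ell$,
$$P(\ell,k,0)=(1+o(1))\max\{k,w_0\ell\}^{p/2}.\tag{8}$$

Choose $\eta\in(0,1)$ so small that
$$(1-\varepsilon)F(1)<\sqrt{1-\eta}\;F(1-\eta).\tag{9}$$
Let $\ell_1=k_1$. If day $i\ge2$ is a record and $k_i<(1-\eta)\ell_{i-1}$, call it a *reset* and put $\ell_i=k_i$. Otherwise put $\ell_i=\ell_{i-1}$. The number of resets is bounded in terms of $\varepsilon$ and $\eta$. Define
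$$Q_i=\exp\Big(p\sum_{j\le i}\lambda_jy_j\Big),\qquad\Psi_i=Q_i\,P(\ell_i,k_i,x_i).$$

Fix $i\ge2$, write $\ell=\ell_{i-1}$, and let
$$\Psi_i'=Q_{i-1}\Big[P(\ell,k_i,x_i)+y_i\,\ell^{p/2}\,\frac{F(k_i/\ell)}{m(\ell)}\Big].$$
Apply Lemma 3.1(1) with $t=\lfloor k_{i-1}-w\ell\rfloor$ and integrate with respect to $F$. Since $t\ge1$ exactly when $w\le k_i/\ell$, we obtain
$$\mathbb E[\Psi_i'\mid e_1,\dots,e_{i-1}]\le\Psi_{i-1}.$$
We compare $\Psi_i$ with $\Psi_i'$ in three cases.

- If day $i$ is not a record, then $\Psi_i=\Psi_i'$.
- If it is a record but not a reset, then $x_i=0$ and $k_i\ge(1-\eta)\ell$. Since $\lambda_iy_i=o(1)$, Equation (8) gives
$$\big(\exp(p\lambda_iy_i)-1\big)P(\ell,k_i,0)\le(1+o(1))\,y_i\,\ell^{p/2}\frac{(1-\varepsilon)F(1)}{\sqrt{1-\eta}\;m(\ell)}.$$
By (9), $\Psi_i\le\Psi_i'$ for large $n$.
- If it is a reset, then (8) gives $\Psi_i=(1+o(1))Q_{i-1}k_i^{p/2}\le(1+o(1))\Psi_i'$.

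Thus $\Psi_i$ becomes a supermartingale after division by a factor $1+o(1)$ at each reset. As the number of resets is bounded, $\mathbb E\Psi_n\le(1+o(1))k_1^{p/2}$.

On the other hand, $\ell_n\ge k_L$, so $\Psi_n\ge Q_n(w_0k_L)^{p/2}$. By Lemma 2.3(2) and (2),
$$R^p\le\frac{Q_n}{\lambda_L^p}\le\Big(\frac{C(\phi^*)\sqrt{\pi ab/2}}{1-\varepsilon}\Big)^p\Psi_n.$$
Taking expectations proves the statement.

Statement 2. Apply Theorem 2.5 with $\xi=\xi^*$, $\xi'=\pm1/d$, and $\phi=\phi^*$. Here $\sigma^2=ab$ and $\omega(\xi')=d(1-\exp(-1/d))\to1$. ∎

A worst-case guarantee can be added cheaply. Giving a fraction $\varepsilon$ of the capital to BAL ensures $R\le(1+(n-1)\kappa)/\varepsilon$ on every admissible sequence. It multiplies the bound of Statement 1 by at most $1/(1-\varepsilon)$.

### 3.2. Known distributions

**Theorem 3.3.** *If the increments of $S$ are independent copies of a fixed step $\xi$, then the infimum of $\|R\|_p$ over dynamic algorithms is*
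$$(1+o(1))\,\omega(\xi)\,C(\pi/2)\sqrt{\pi\sigma^2n/2}.$$

*Proof.* In $\mathcal M(\xi,\xi,\pi/2)$, freezing occurs only after day $n$. This market is therefore the given random walk, and Theorem 2.5 is the lower bound.

For the upper bound, write $\omega=\omega(\xi)$, $\Gamma=\Gamma(\pi/2)$, $G_q=G_q(\pi/2)$, and $\delta_k=\mathbb EH\sqrt{2/(\pi\sigma^2k)}$. Use the rebalancing strategy whose fraction, with $k$ days left including the current one, is
$$\lambda(k)=\min\Big\{\frac12,\ \frac{\Gamma\delta_k}{\omega\,\mathbb EH}\Big\}.$$
Let $f(k)$ be the expectation of $(\lambda_LV_L)^{-p}$ for a $k$-day horizon. It is finite, and $\mathbb ER^p\le f(n)$. Conditioning on the second record gives
$$f(k)=\Pr(\tau\ge k)\lambda(k)^{-p}+(\mathcal Lf)(k),$$
where
$$(\mathcal Lf)(k)=\mathbb E\Big[\big(1-\lambda(k)(1-\exp(-H))\big)^{-p}f(k-\tau);\ \tau<k\Big].$$

The first factor inside this expectation is at least $1$ and has mean $1+(p\Gamma+o(1))\delta_k$. For $f_q(k)=k^{q/2}$, Fact 2.1(2) and Lemma 2.2 therefore give
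$$(\mathcal Lf_q)(k)\le f_q(k)\big[1-(G_q-p\Gamma+o(1))\delta_k\big].$$
Note that $G_p-p\Gamma=\Gamma>0$. By continuity, we can fix $q\in(0,p)$ with $G_q>p\Gamma$. Also,
$$\Pr(\tau\ge k)\lambda(k)^{-p}=(1+o(1))\,\Gamma\delta_k\,K_0f_p(k),\qquad K_0=\Gamma^{-p-1}\big(\omega\sqrt{\pi\sigma^2/2}\big)^p.$$

Let $K>K_0$. These estimates give a $k_0$ such that, for all $k\ge k_0$ and all $K'\ge0$, the function $g=Kf_p+K'f_q$ satisfies
$$g(k)\ge\Pr(\tau\ge k)\lambda(k)^{-p}+(\mathcal Lg)(k).$$
Choose $K'$ so that $g(k)\ge f(k)$ for $k<k_0$. By induction, $f\le g$ everywhere. Hence $\limsup f(n)/n^{p/2}\le K_0$, as required. ∎

## 4. Asymptotically optimal static algorithms

### 4.1. Unknown markets

A trendless market is very unlikely to produce a whole downturn. It can, however, wait for a short copy of one and then stop moving.

Fix $\eta>0$, and let $Z$ be the walk of $\xi^*$. Call $(Z_0,\dots,Z_m)$ a *spike* if both endpoints are at most $\bar Z_m-2\ln n$ and
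$$\sum_{k\le m}\exp(Z_k-\bar Z_m)\le1/\kappa+\eta.$$

**Lemma 4.1.** *With probability $1-o(1)$, the path $(Z_0,\dots,Z_m)$ is a spike for some $m\le\sqrt n$.*

*Proof.* Let $t=\lceil\ln^3n\rceil$ and $r=\lceil\sqrt{\ln n}\,\rceil$. Call a block of $2t+2r$ steps *good* if it has the following form.

- Its first $t$ steps gain at least $2\ln n$ and end at their highest point.
- Next come $r$ upward steps and then $r$ downward steps.
- Its last $t$ steps lose at least $2\ln n$ and never exceed their starting point.

For large $n$, each of $Z_t\ge2\ln n$ and $Z_t\le-2\ln n$ has probability at least $1/3$. Rotate such a sequence of steps cyclically so that it starts just after a largest partial sum. The result satisfies the first or the third condition, respectively. A block is therefore good with probability at least
$$(3t)^{-2}\big(ab/(a+b)^2\big)^r=n^{-o(1)}.$$

Let $\Delta=a(2t+2r+1)$. For $1\le j\le n^{1/8}$, start a block when $Z$ first reaches or exceeds $j\Delta$. Each block starts at a running maximum and ends before level $(j+1)\Delta$ is reached. The blocks are independent by the strong Markov property, so one is good with probability $1-o(1)$. Since $(n^{1/8}+1)\Delta=o(n^{1/4})$, Fact 2.1(1) shows that with probability $1-o(1)$ they all end within $\sqrt n$ steps.

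Stop at the end of a good block. Its peak is the maximum of the path, and the endpoint conditions hold. The middle part of the block contributes at most
$$1+\frac1{\alpha-1}+\frac1{\beta-1}=\frac1\kappa$$
to the sum. The rest of the block contributes at most $t(\alpha^{-r}+\beta^{-r})=o(1)$. The path before the block contributes at most $\sqrt n\cdot n^{-2}$. ∎

**Theorem 4.2.** *For each large $n$, there is a trendless market on which every static algorithm has $\|R\|_p\ge(1-o(1))\kappa n$. Hence, by (1), BAL is asymptotically minimax among static algorithms, both over trendless and over non-declining markets.*

*Proof.* Choose $i_0$ uniformly from $\{1,\dots,n-\lceil\sqrt n\,\rceil\}$, independently of $Z$. Keep $S$ constant through day $i_0$. Then follow $Z$ until its path is a spike or $\lfloor\sqrt n\rfloor$ steps have passed, and keep $S$ constant afterwards. This market is trendless.

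Condition on the stopped path, and suppose that it is a spike $(Z_0,\dots,Z_m)$. Then
$$\frac1R\le n^{-2}+\sum_{k\le m}c_{i_0+k}\exp(Z_k-\bar Z_m).$$
The average of the right side over $i_0$ is at most $(1/\kappa+\eta+o(1))/n$. Jensen's inequality and Lemma 4.1 give $\|R\|_p\ge(1-o(1))\,n/(1/\kappa+\eta)$. Finally, let $\eta$ tend to zero sufficiently slowly. ∎

### 4.2. Known distributions and comparison with dollar averaging

Suppose that the increments of $S$ are i.i.d. with a fixed law. If the mean is nonzero, Hoeffding's inequality shows that $\Pr(L=j)$ decays geometrically in $j$ or in $n-j$. Since $R\le1/c_L$, taking $c_j$ proportional to $\Pr(L=j)^{1/(p+1)}$ gives $\|R\|_p=O(1)$. If the increments vanish, then $R=1$. We therefore assume that they are copies of a step $\xi$.

We use the classical ladder decomposition to describe the path near its maximum. Cutting $Z$ at each strict new maximum gives i.i.d. *left pieces*. Cutting $-Z$ each time it equals or exceeds its previous maximum gives i.i.d. *right pieces*. The *height* of a piece is its total gain.

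Build a two-sided path $(Y_r)_{r\in\mathbb Z}$ with $Y_0=0$ as follows. To the left of $0$, place independent left pieces end to end, so that they climb to $Y_0$. To the right, do the same with independent right pieces and with time reversed. Let
$$\Sigma=\sum_{r\in\mathbb Z}\exp(Y_r),\qquad\gamma=(\mathbb E\,\Sigma^{-p})^{1/p}.$$
On each side, the top of the $k$-th piece decreases linearly in $k$ by the law of large numbers. Its length is eventually at most $k^3$, by Fact 2.1(2) for $\pm\xi$ and the Borel–Cantelli lemma. Thus $1\le\Sigma<\infty$ almost surely, and $0<\gamma\le1$.

Let $\zeta=1-\frac1{2(p+1)}$ and $\theta=\pi^{-1/p}B(\zeta,\zeta)^{1+1/p}$. The *beta strategy* spends on day $i$ the mass that the $\mathrm{Beta}(\zeta,\zeta)$ distribution gives to $[\frac{i-1}n,\frac in]$. It does not depend on $\xi$. *Dollar averaging* spends $1/n$ on each day.

**Theorem 4.3.** *Let the increments of $S$ be independent copies of a fixed step $\xi$.*

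1. *Every static algorithm has $\|R\|_p\ge(\theta-o(1))\gamma n$.*
2. *The beta strategy has $\|R\|_p=(\theta+o(1))\gamma n$.*
3. *BAL and dollar averaging both have $\|R\|_p=(1+o(1))\gamma n$.*

*Proof.* Let $m=\lceil\ln^2n\rceil$. The *core* of $Y$ consists of the $m$ pieces nearest to $0$ on each side. Let $\mathcal E$ be the event that, on each side, these pieces have total length at most $\sqrt n$ and total height at least $2\ln n$. By Fact 2.1(2) and the law of large numbers, $\Pr(\mathcal E)\to1$.

The event $L=j$ says that two conditions hold. The path read forward from day $1$ completes a left piece on day $j$, and the path read backward from day $n$ completes a right piece on day $j$. These conditions involve disjoint increments. Sum over the number of pieces outside the core. This shows that, on the event $L=j$, the core of $(S_{j+r}-S_j)_r$ has the law of the core of $Y$ weighted by
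$$u_{j-1-t}\,u'_{n-j-t'},$$
where $t$ and $t'$ are the lengths of its two halves.

Fix $\varepsilon\in(0,1/2)$, and restrict $j$ to $[\varepsilon n,(1-\varepsilon)n]$. By Fact 2.1(2), on $\mathcal E$ this weight is uniformly
$$(1+o(1))\frac{f(j/n)}n,\qquad f(s)=\frac1{\pi\sqrt{s(1-s)}}.\tag{10}$$
When the core satisfies $\mathcal E$, every rate outside it is at most $n^{-2}e_L$. Identifying the two cores, we get
$$A_j\le\frac1R\le A_j+n^{-2},\qquad A_j=\sum_{r\in\text{core}}c_{j+r}\exp(Y_r).\tag{11}$$

Statement 1. By (10) and (11),
$$\mathbb ER^p\ge\frac{1-o(1)}n\;\mathbb E\Big[\sum_jf(j/n)(A_j+n^{-2})^{-p};\ \mathcal E\Big].$$
Since the amounts $c_i$ sum to $1$, we have $\sum_j(A_j+n^{-2})\le\Sigma+1/n$. By Hölder's inequality, the inner sum is at least
$$\Big(\sum_jf(j/n)^{1/(p+1)}\Big)^{p+1}(\Sigma+1/n)^{-p}.$$
Divide by $n^p$, let $n\to\infty$, and then let $\varepsilon\to0$. The statement follows from $\big(\int_0^1f^{1/(p+1)}\big)^{p+1}=\theta^p$.

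Statements 2 and 3. For each of the three strategies, $nc_i$ is bounded away from zero. Moreover, $nc_i=g(i/n)+o(1)$ uniformly on compact subintervals of $(0,1)$. Here $g=1$ for BAL and dollar averaging, and $g=f^{1/(p+1)}/\int_0^1 f^{1/(p+1)}$ for the beta strategy. Hence, on $\mathcal E$,
$$nA_j=(g(j/n)+o(1))\sum_{r\in\text{core}}\exp(Y_r).$$
The last sum is at least $1$ and increases to $\Sigma$.

The outcomes not covered by (10) have probability $O(\sqrt\varepsilon)+o(1)$, and $R/n\le1/(nc_L)$ is bounded. By dominated convergence, and then letting $\varepsilon\to0$,
$$\mathbb E(R/n)^p\to\gamma^p\int_0^1f(s)\,g(s)^{-p}\,ds.$$
The integral equals $1$ for $g=1$ and $\theta^p$ for the beta strategy. ∎

For $p=1$ we have $\theta\approx0.914$. For every such distribution, the best static algorithm thus saves asymptotically about $8.6\%$ of the expected ratio of BAL.

## 5. Open problems

Our results fix $\alpha,\beta$ and let $n$ grow, and some error terms in the proofs decay slowly. It would be useful to know the optimal ratios for realistic horizons, where $n\ln\alpha\ln\beta$ is of order one.

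Two extensions of the model also remain open. The first is to allow the log rate a positive drift of order $n^{-1/2}$ per day and to determine how the constant of Theorem 3.2 changes. The second is to prescribe a worst-case guarantee. Mixing with BAL gives one trade-off between that guarantee and the expected ratio, and we do not know the best one.
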